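# Consistency thresholds for power divergence canonical analysis in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power divergence canonical analysis estimates associations among $m$ sets of variables by maximizing a kernel-based index with tuning parameter $\alpha$. Its consistency is known in fixed dimension. We let the total dimension $p$ grow with the sample size $n$. For $\alpha>0$ and joint bandwidth $h$, put $G=(p/n)^{1+\alpha}h^{-m\alpha}$. Suppose that the projected densities are bounded and equicontinuous in $L_1$, the sample covariances are consistent, $h\to0$ and $nh^m\to\infty$. We prove that the index is uniformly consistent if $G\to0$, under a condition on the marginal bandwidth that is automatic when it equals $h$. We then find the exact thresholds for the Gaussian kernel, sets of comparable dimension, polynomially small $p/n$ and $h$, and a class of laws containing the well-conditioned log-concave laws. In that setting the maximal index is consistent if and only if $G\to0$, whereas a well-separated coefficient vector is consistently estimated if and only if $G=o(\log(1/h))$.

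*AMS subject classifications:* 62G07, 62G20, 62H20

*Keywords:* Data piling; Density power divergence; Dimension reduction; Multivariate association; Projection pursuit

## 1. Introduction

Canonical correlation analysis [11] describes the linear association between two random vectors through pairs of projections. Replacing correlation by a divergence from independence allows nonlinear relationships and more than two sets. Yin [19] and Iaci et al. [13] used the Kullback–Leibler divergence. Iaci and Sriram [12] used the density power divergence of Basu et al. [3] to gain resistance to outliers, and named the method Power Divergence Canonical Analysis (PDCA).

Theorem 1 of [12] states that the first estimated coefficient vectors are strongly consistent. It concerns a fixed dimension, a fixed $\alpha$ and uniformly continuous densities. Its bandwidth condition forces $nh^{2m}\to\infty$, which excludes the bandwidth recommended in [12] when $m\ge4$. It does not say how many variables the method can handle.

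Related questions have been studied in projection pursuit. Diaconis and Freedman [8] and Bickel et al. [4] showed that all projections of a Gaussian sample are close to Gaussian when $p/n\to0$, and that this fails when $p$ is proportional to $n$. Montanari and Zhou [16] bounded the set of attainable limits in the proportional regime. These results concern weak convergence, which does not control a kernel estimate with shrinking bandwidth. Tsur et al. [18] bounded the error of a neural estimator of the maximal projected mutual information, for compactly supported laws with smooth log-density. We know of no earlier theory for PDCA with growing $p$.

In this article we extend the theorem of [12] to growing dimension and show that PDCA can fail while $p/n\to0$. Informally, the projections can be chosen so that on the order of $p$ observations fall in one kernel window, a form of data piling [2]. Such a pile adds about $G=(p/n)^{1+\alpha}h^{-m\alpha}$ to the index. Almost equally large piles exist near every direction, however, so the maximizer survives until $G$ reaches the order $\log(1/h)$. Theorem 1 gives a general sufficient condition for consistency. Theorem 2 proves that both thresholds are exact, for the Gaussian kernel and under further conditions on the law, the dimensions and the bandwidths.

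Section 2 defines the method and states the theorems. Section 3 discusses the tuning parameter and the usual bandwidths, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. The association measure and its estimate

Fix $m\ge2$. Let $X_1,\dots,X_n$ be independent copies of $X=(X^{(1)},\dots,X^{(m)})$, where $X^{(k)}\in\mathbb R^{p_k}$ and $p=\sum p_k$. The dimensions and the law may depend on $n$. By equivariance we take $EX=0$ and $\operatorname{Cov}X^{(k)}=I$.

For $a=(a^{(1)},\dots,a^{(m)})$, let $U(a)$ have coordinates $U^{(k)}=a^{(k)T}X^{(k)}$. Denote its density by $f=f_a$, its marginal densities by $f_k$, and their product by $f_\times$. Put $\ell_\alpha(x)=(x^\alpha-1)/\alpha$ and $\ell_0=\log$. The PDCA index is

$$\mathcal R_\alpha(a)=\prod_kEf_k^\alpha-Ef_\times^\alpha+E\ell_\alpha(f)-E\ell_\alpha(f_\times),\tag{1}$$

with all densities evaluated at $U(a)$. It is a divergence between $f$ and $f_\times$, so it is nonnegative.

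The sample index $\widehat{\mathcal R}_\alpha$ of [12] replaces $E$ by the sample average $P_n$, and the densities by

$$\hat f(u)=\frac1{nh^m}\sum_{j}\prod_kK\Big(\frac{U_j^{(k)}-u^{(k)}}h\Big),\qquad \hat f_k(t)=\frac1{nb}\sum_jK\Big(\frac{U_j^{(k)}-t}b\Big).$$

With $\widehat\Sigma_k$ the sample covariance of the $k$th set, define

$$\mathcal S=\{a:|a^{(k)}|=1\ \forall k\},\quad \widehat{\mathcal S}=\{a:a^{(k)T}\widehat\Sigma_ka^{(k)}=1\ \forall k\},\quad \mathcal A=\{a:\tfrac12\le|a^{(k)}|\le2\ \forall k\}.$$

The estimate $\hat a_\alpha$ maximizes $\widehat{\mathcal R}_\alpha$ over $\widehat{\mathcal S}$, to within $1/n$. Let $a_\alpha^*$ maximize $\mathcal R_\alpha$ over $\mathcal S$, with value $\mathcal R_\alpha^*$. Signs are not identified, so we use

$$\operatorname{dist}(a,a')=\max_k\min_\pm|a^{(k)}\pm a'^{(k)}|.$$

Outer probability is understood wherever measurability is in doubt.

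### 2.2. Consistency of the estimated coefficient vectors

We use the following conditions.

**(A1)** For all $n$ and $a\in\mathcal A$, the densities $f$ and $f_k$ are bounded by a constant $M\ge1$. Also, $\sup_{n,a}\|f_a(\cdot+v)-f_a\|_1\to0$ as $v\to0$.

**(A2)** $\max_k\|\widehat\Sigma_k-I\|_{\rm op}\to0$ in probability.

**(A3)** $K$ is a probability density of bounded variation that is bounded away from zero near the origin. Also, $h\to0$, $nh^m\to\infty$ and $h^m\le b\le h$.

We call $a_\alpha^*$ *well separated* if, for every $\delta>0$,

$$\liminf_n\big[\mathcal R_\alpha^*-\sup\{\mathcal R_\alpha(a):a\in\mathcal S,\ \operatorname{dist}(a,a_\alpha^*)\ge\delta\}\big]>0.$$

For a fixed law this follows from uniqueness up to signs, since the index is continuous (Appendix A.1). Put

$$\varepsilon=p/n,\qquad L=\log(1/h),\qquad G_\alpha=\varepsilon^{1+\alpha}h^{-m\alpha},\qquad H_\alpha=\varepsilon^{1+m\alpha}b^{-m\alpha}.$$

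**Theorem 1** (*Consistency*). *Assume (A1)–(A3) and fix $\bar\alpha\ge0$. If $\bar\alpha>0$, suppose that $G_{\bar\alpha}\to0$ and $H_{\bar\alpha}\to0$. If $\bar\alpha=0$, suppose that $\varepsilon L\to0$. Then*

$$\sup_{0\le\alpha\le\bar\alpha}\ \sup_{a\in\mathcal A}|\widehat{\mathcal R}_\alpha(a)-\mathcal R_\alpha(a)|\to0\quad\text{in probability}.$$

*For any data-dependent $\hat\alpha\in[0,\bar\alpha]$, it follows that $\mathcal R^*_{\hat\alpha}-\mathcal R_{\hat\alpha}(\hat a_{\hat\alpha})\to0$ in probability. If $a_\alpha^*$ is well separated, uniformly over the possible values of $\hat\alpha$, then also $\operatorname{dist}(\hat a_{\hat\alpha},a^*_{\hat\alpha})\to0$ in probability.*

*If the law does not depend on $n$, then (A2) and the growth conditions are automatic, and all convergences are almost sure.*

When $b=h$, the condition on $H_{\bar\alpha}$ follows from that on $G_{\bar\alpha}$. The lower bound on $K$ is unnecessary if $\alpha$ is kept away from zero.

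Uniformly equicontinuous densities with bounded second moments satisfy (A1). Thus Theorem 1 contains the theorem of [12], with the kernel proviso at $\alpha=0$. Even in fixed dimension, it allows discontinuous densities and replaces $nh^{2m}\to\infty$ by $nh^m\to\infty$.

### 2.3. Exact thresholds

Fix $\alpha>0$. For the converse we add two conditions, in which $c_0>0$ is a constant.

**(B1)** $K$ is the standard normal density, $\min_kp_k\ge c_0p$, $\varepsilon\le n^{-c_0}$, $h\le n^{-c_0}$, and $H_\alpha=o(1+G_\alpha/L)$.

**(B2)** For $j\le2m$ and orthonormal $v_1,\dots,v_j\in\mathbb R^p$, the vector $(v_1^TX,\dots,v_j^TX)$ has a density bounded by $M$. Also, $P\{\max_i|X_i|\le M(\sqrt p+\log n)\}\to1$.

The last requirement of (B1) follows from the others when $b=h$.

**Theorem 2** (*Thresholds*). *Fix $\alpha>0$ and assume (A1)–(A3), (B1) and (B2).*

(i) *$\sup_{\widehat{\mathcal S}}\widehat{\mathcal R}_\alpha-\mathcal R_\alpha^*\to0$ in probability if and only if $G_\alpha\to0$. If $\liminf G_\alpha>0$, this difference lies between two positive constant multiples of $G_\alpha$ with probability tending to one.*

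(ii) *If $G_\alpha/L\to0$, then $\mathcal R_\alpha^*-\mathcal R_\alpha(\hat a_\alpha)\to0$ in probability.*

(iii) *If $\liminf G_\alpha/L>0$, there is $\delta>0$ such that $P\{\operatorname{dist}(\hat a_\alpha,a_0)\le\delta\}\to0$ for every nonrandom sequence $a_0\in\mathcal S$.*

*In particular, if $a_\alpha^*$ is well separated, then $\operatorname{dist}(\hat a_\alpha,a_\alpha^*)\to0$ in probability if and only if*

$$p=o\big(n\,h^{m\alpha/(1+\alpha)}\,L^{1/(1+\alpha)}\big).$$

The theorem applies to each sequence of laws satisfying the conditions, so the failure in (iii) is not merely a worst case. In the range $G_\alpha\to\infty$, $G_\alpha=o(L)$, the sample index diverges while a well-separated maximizer is still estimated consistently.

Conditions (A1), (A2) and (B2) hold if $X$ is log-concave, the eigenvalues of $\operatorname{Cov}X$ are bounded away from zero, and $p/n\to0$. Indeed, the projections are log-concave, hence unimodal along lines, and they have a common envelope $Ce^{-c|u|}$ [15]. This gives the conditions on the densities. Condition (A2) follows from [1], and the bound on $\max_i|X_i|$ from Paouris' inequality [17].

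## 3. Alpha selection and bandwidths

Theorem 1 allows $\alpha$ to be chosen from $[0,\bar\alpha]$ by any rule, including the permutation rule of [12]. It does not assert that the chosen value converges.

On $\widehat{\mathcal S}$, the bandwidths recommended in [12] are nonrandom, with $h\asymp n^{-1/(m+4)}$ and $b\asymp n^{-1/5}$. They satisfy (A3) for every $m$. The last requirement of (B1) holds if $\varepsilon\le n^{-m/(5(m+4))-c}$ for some $c>0$. This range contains both thresholds whenever $\alpha>1/4$.

For example, take two jointly normal sets of comparable dimension, with canonical correlations satisfying $\rho_2+c\le\rho_1\le1-c$. The index is strictly increasing in the absolute correlation [12, Section 2.2], so its maximizer is well separated. For $p\le n^{14/15-c}$, Theorem 2 gives the following necessary and sufficient conditions for consistency.

| $\alpha$ | Maximal index | Coefficient vectors |
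|---|---|---|
| $1/2$ | $p=o(n^{8/9})$ | $p=o(n^{8/9}(\log n)^{2/3})$ |
| $1$ | $p=o(n^{5/6})$ | $p=o(n^{5/6}(\log n)^{1/2})$ |

A larger $\alpha$ therefore reduces the admissible dimension. A small change to the estimator removes the polynomial restriction.

**Corollary 1.** *Fix $\alpha>0$ and $T\ge M$, and replace each density estimate in $\widehat{\mathcal R}_\alpha$ by its minimum with $T$. Under (A1)–(A3) and $\varepsilon L\to0$, the resulting index converges in probability to $\mathcal R_\alpha$, uniformly on $\mathcal A$. Its maximizer over $\widehat{\mathcal S}$ is consistent if $a_\alpha^*$ is well separated.*

## 4. Discussion

We have extended the consistency of PDCA to growing dimension and, under (B1) and (B2), determined exactly when it fails. The results concern global maximizers and the first coefficient vectors. At $\alpha=0$ we have only a sufficient condition. The exact threshold in that case, and the analogous theory for the alpha divergence index of [12], are not settled here.

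## Appendix A

### A.1. Consistency

Constants $c,C>0$ may change from line to line, and inequalities are asserted for large $n$. Lemmas 1–3 assume (A1), (A3) and $\varepsilon L\to0$. The last condition holds in both theorems.

Let $E_n$ be the event that $\|P_nX^{(k)}X^{(k)T}\|_{\rm op}\le2$ for all $k$. By (A2) and $E|P_nX|^2=\varepsilon$, we have $P(E_n)\to1$. "With high probability" means on $E_n$, outside an event of probability $O(n^{-2})$. For a fixed law, such statements hold eventually almost surely.

We treat the joint and marginal estimates together. Either $(d,g)=(m,h)$ and $U,f,\hat f$ are the joint quantities, or $(d,g)=(1,b)$ and they refer to one coordinate. In both cases $ng^d\to\infty$ and $h^m\le g\le h$. Put $\bar\varepsilon=\varepsilon+h^m$. Since $\log n=\log(nh^m)+mL$, we have $n^{-1}\log n\le(m+1)Lh^m$.

Let $\mathcal N\subset\mathcal A$ be a $g^{m+2}$-net with $\log|\mathcal N|\le CpL$. If $a'\in\mathcal N$ is nearest to $a$, Markov's inequality gives, on $E_n$,

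$$P_n\{|U(a)-U(a')|>g^2\}\le2h^m,\qquad P\{|U(a)-U(a')|>g^2\}\le h^m.\tag{2}$$

**Lemma 1.** *Let $\Phi$ range over a uniformly bounded, uniformly equicontinuous family of functions on $[0,\infty)^{m+1}$. With high probability,*

$$\sup_{\Phi,\,a\in\mathcal A}|P_n\Phi(\hat f,\hat f_1,\dots,\hat f_m)-E\Phi(f,f_1,\dots,f_m)|\le o(1),$$

*where the bound is nonrandom. The expectation is equicontinuous in $a$, uniformly in $n$ and $\Phi$.*

**Proof.** *Step 1: coupling.* We adapt the histogram argument of Devroye [7]. Choose $s\to0$ with $n(sg)^d\to\infty$, and partition $\mathbb R^d$ into cubes $Q$ of side $sg$. For $a'\in\mathcal N$, let

$$D=\sum_Q|P_n\{U(a')\in Q\}-P\{U(a')\in Q\}|.$$

The Cauchy–Schwarz and Chebyshev inequalities give $ED\le C\rho^{d/2}(n(sg)^d)^{-1/2}+C\rho^{-2}$ for every $\rho\ge1$. Hence $ED\to0$ uniformly. The bounded differences inequality gives $P(D>ED+t)\le e^{-nt^2/2}$. Taking $t^2=CL\bar\varepsilon$ yields $\max_{\mathcal N}D\le o(1)$ with high probability.

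Now fix the data, and let $I$ be uniform on $\{1,\dots,n\}$. Couple $X_I$ with a copy $X'$ of $X$ so that their $a'$-projections lie in the same cube with probability $1-D/2$. Let $U'$ be the $a$-projection of $X'$. By (2), there is a nonrandom $\eta\to0$ such that, for every $a$,

$$P\{|U_I-U'|>\eta g\}\le\eta,\qquad U'\sim f.$$

*Step 2: the density estimate.* Let $K_d$ be the product kernel, and put

$$\bar K(x)=\sup_{|y|\le1}K_d(x+y),\qquad O(x)=\sup_{|y|\le2\eta}|K_d(x+y)-K_d(x)|.$$

Bounded variation gives $\int\bar K\le C$ and $\int O\le C\eta$. A subscript $g$ denotes rescaling, as in $K_g(x)=g^{-d}K_d(x/g)$.

Let $(W,W')$ be an independent copy of $(U_I,U')$. On $\{|U_I-U'|\le\eta g\}$,

$$|K_g(W-U_I)-K_g(W'-U')|\le O_g(W'-U')+\mathbf 1\{|W-W'|>\eta g\}\,[\bar K_g(W-U')+K_g(W'-U')].$$

The right side has mean at most $C\eta$, because $U'$ is independent of $(W,W')$ and has density at most $M$. Averaging over $(W,W')$ shows that $\hat f(U_I)-\int K_g(v-U')f(v)\,dv\to0$ in probability. The integral differs from $f(U')$ in mean by at most $M\int K_d(y)\|f(\cdot+gy)-f\|_1dy$, which tends to zero. Thus $\hat f(U_I)-f(U')\to0$ in probability, uniformly in $a$.

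*Step 3: combining the couplings.* Let $\phi_t$ be the $N(0,t^2I)$ density. By (A1), $\omega(t)=\sup\|f-f*\phi_t\|_1\to0$ as $t\to0$. The function $f*\phi_t$ is bounded by $M$ and is $C/t$-Lipschitz. Hence, if $\zeta,\zeta'$ have densities at most $M$,

$$E|f(\zeta)-f(\zeta')|\le2M\omega(t)+CE\min(1,|\zeta-\zeta'|/t).\tag{3}$$

Construct the joint and the $m$ marginal couplings conditionally independently given $I$. Each marginal partner is close in probability to the corresponding coordinate of the joint partner. By (3), the joint partner therefore serves for all $m+1$ estimates. This proves the first assertion.

Finally, $E|U(a)-U(a')|\le|a-a'|$ for any $a,a'\in\mathcal A$. Consequently $\|f_a-f_{a'}\|_1\le2\omega(t)+C|a-a'|/t$. Together with (3), this makes $E|f_a(U(a))-f_{a'}(U(a'))|$ uniformly small when $|a-a'|$ is small. The second assertion follows. □

**Lemma 2.** *There is a constant $t_0$ such that, with high probability, the following hold for all $a\in\mathcal A$, $t\ge t_0$ and $\tau\ge t$. First,*

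$$P_n[\log\hat f\cdot\mathbf 1\{\hat f>t\}]\le C(L\bar\varepsilon+e^{-ct}).\tag{4}$$

*Next, for fixed $\beta>0$ and $z=\bar\varepsilon^{1+\beta}g^{-d\beta}$,*

$$P_n[\hat f^\beta\mathbf 1\{t<\hat f\le\tau\}]\le C\big(L\bar\varepsilon\,\tau^\beta/\log\tau+1/t\big),\tag{5}$$

$$P_n[\hat f^\beta\mathbf 1\{\hat f>t\}]\le C\big(z+z^{1/(1+\beta)}+1/t\big).\tag{6}$$

**Proof.** Use cubes $Q$ of side $g$, with counts $N_Q$. Put $\mu=ng^d\ge1$ and $y_Q=N_Q/\mu$. Fix $a'\in\mathcal N$ and $t\ge e^4M^2$, and define

$$\psi(j)=\tfrac12j\log(j/\mu)\mathbf 1\{j>t\mu\}.$$

Write $\pi_Q$ for the probability of $Q$, so that $n\pi_Q\le M\mu$. For $j\ge1$,

$$P(N_Q=j)\le\frac{n\pi_Q}{M\mu}\Big(\frac{eM\mu}j\Big)^j.$$

It follows that $Ee^{\psi(N_Q)}-1\le n\pi_Q\sum_{j>t\mu}e^{-j}\le2n\pi_Qe^{-t}$.

Multinomial counts are negatively associated [14], so the mean of a product of nonnegative increasing functions of distinct counts is at most the product of the means. Therefore $E\exp\sum_Q\psi(N_Q)\le\exp(2ne^{-t})$. Apply Markov's inequality and a union bound over $\mathcal N$ and the integers $t\le g^{-d}$. With high probability, for all $a'\in\mathcal N$ and all $t$ above a constant,

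$$g^d\sum_Qy_Q\log y_Q\,\mathbf 1\{y_Q>t\}\le C(L\bar\varepsilon+e^{-t}).\tag{7}$$

Take any $a$, with nearest net point $a'$. By (2), all but a fraction $2h^m$ of the observations move at most to a neighbouring cube when $a'$ is replaced by $a$. Let $y^\circ$ be the histogram of the exceptional observations at $a$, normalized like $y$. Then $g^d\sum y_Q^\circ\le2h^m$.

By bounded variation, the suprema of $K_d$ over the cubes $j+[-1,1]^d$, $j\in\mathbb Z^d$, are summable. Hence there are probability weights $\nu,\nu'$ on $\mathbb Z^d$ such that $x=\nu*y(a')+\nu'*y^\circ$ satisfies

$$y_Q(a)\le C_1x_Q,\qquad \hat f\le C_1x_Q\ \text{ on }Q.$$

Let $\tilde y=y(a')\mathbf 1\{y(a')>t\}$ and $\tilde x=\nu*\tilde y+\nu'*y^\circ$. Where $x>2t$, we have $x\le2\tilde x$. The function $\Psi(u)=u\log(1+u)$ is convex and satisfies $\Psi(2u)\le4\Psi(u)$. Jensen's inequality now gives

$$P_n[\log\hat f\cdot\mathbf 1\{\hat f>2C_1t\}]\le Cg^d\sum_Q\Psi(\tilde x_Q)\le Cg^d\sum_Q[\Psi(\tilde y_Q)+\Psi(y_Q^\circ)].$$

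Since $y_Q^\circ\le g^{-d}$, the second summand contributes at most $CLh^m$. Thus (7) proves (4). Summing (4) over the dyadic ranges $(2^jt,2^{j+1}t]$ proves (5).

For (6), put $\gamma=d/(1+\beta)$ and $Y=\max_Qy_Q(a')$. If $Y>g^{-\gamma}$, then (7) with $t=Y/2$ gives $g^dY\gamma L\le CL\bar\varepsilon$. In all cases, therefore,

$$\sup\hat f\le C(g^{-\gamma}+\bar\varepsilon g^{-d}).$$

Apply (5) with $\tau$ equal to this bound, and use $\log\tau\ge\gamma L$. □

**Lemma 3.** *Let $\gamma=1/(m+1)$. Then $Ef^{-\gamma}\le C$ and, on $E_n$, $P_n\hat f^{-\gamma}\le C$, uniformly on $\mathcal A$.*

**Proof.** Choose $s$ with $K_d\ge c$ on $[-s,s]^d$. Use cubes $Q$ of side $sg$, with centres $u_Q$ and empirical masses $\hat\pi_Q$. On $Q$ we have $\hat f\ge c\hat\pi_Qg^{-d}$. Hölder's inequality gives

$$P_n\hat f^{-\gamma}\le C\Big(\sum_Q\hat\pi_Q(1+|u_Q|^2)\Big)^{1-\gamma}\Big(g^d\sum_Q(1+|u_Q|^2)^{-m}\Big)^\gamma\le C.$$

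The same inequality for integrals bounds $\int f^{1-\gamma}$. □

**Proof of Theorem 1.** Let $\xi$ be the sum of $(\log(1/\cdot))_+$ over the $m+1$ density estimates, plus a further term. This term is $\hat f^{\bar\alpha}+\sum_k\hat f_k^{m\bar\alpha}$ if $\bar\alpha>0$, and the sum of the positive parts of their logarithms if $\bar\alpha=0$.

Apply (6) with $(d,\beta)=(m,\bar\alpha)$ and $(1,m\bar\alpha)$. The respective values of $z$ are at most $C(G_{\bar\alpha}+h^m)$ and $C(H_{\bar\alpha}+h^m)$, so they tend to zero. When $\bar\alpha=0$, use (4) instead. With Lemma 3, we obtain along the high-probability events

$$\lim_{t\to\infty}\limsup_n\sup_aP_n[\xi\mathbf 1\{\xi>t\}]=0.\tag{8}$$

Clip every density value in (1) to $[1/T,T]$, and call the resulting indices $\mathcal R^T_\alpha$ and $\widehat{\mathcal R}^T_\alpha$. For $\alpha\le\bar\alpha$, each sample integrand is bounded in absolute value by $C(1+\xi)$, whether clipped or not. Clipping changes it only where $\xi\ge c\log T$. Hence (8) makes $\widehat{\mathcal R}_\alpha-\widehat{\mathcal R}_\alpha^T$ uniformly small for large $T$. The same holds for $\mathcal R_\alpha-\mathcal R_\alpha^T$, by (A1) and Lemma 3.

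For fixed $T$, Lemma 1 gives $\widehat{\mathcal R}_\alpha^T-\mathcal R_\alpha^T\to0$ uniformly in $\alpha$ and $a$. This proves the uniform convergence. The population part of the argument also shows that $\mathcal R_\alpha$ is bounded and equicontinuous on $\mathcal A$, uniformly in $n$ and $\alpha\le\bar\alpha$.

By (A2), blockwise rescaling maps $\widehat{\mathcal S}$ onto $\mathcal S$ and moves every point by $o_P(1)$, uniformly. The assertions about $\hat a_{\hat\alpha}$ follow.

For a fixed law, $\widehat\Sigma_k\to I$ almost surely, and the growth conditions follow from $nb\ge nh^m\to\infty$. The Borel–Cantelli lemma then gives almost sure convergence. If $\alpha$ is bounded away from zero, clip only from above and omit the logarithms from $\xi$. Lemma 3 is then not needed for the sample index. □

**Proof of Corollary 1.** Capping at $T\ge M$ leaves $\mathcal R_\alpha$ unchanged. The capped integrands are bounded and uniformly continuous, so Lemma 1 applies directly. □

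### A.2. Thresholds

Assume the conditions of Theorem 2, drop the subscript $\alpha$, and put $\Gamma=G/L$. Along subsequences with $G\to0$ we have $H\to0$, so Theorem 1 applies. By passing to subsequences, we may therefore assume $\liminf G>0$. Then

$$L\asymp\log n,\qquad p\ge cn^{1/(1+\alpha)},\qquad \log(\varepsilon/h^m)\ge cL,\qquad \bar\varepsilon\le2\varepsilon.$$

In particular, $p$ exceeds every power of $L$, and $\max_i|X_i|\le C\sqrt p$ with probability tending to one.

Put $w=h/\sqrt L$ and $\Lambda=\log(1/w)\in[L,2L]$. For nonempty $I\subset\{1,\dots,m\}$, let

$$p_I=\sum_{k\in I}p_k,\qquad\lambda_I=\log(\varepsilon/w^{|I|}).$$

Choose $J$ to maximize $\lambda_J/p_J$, and put $\lambda=\lambda_J$ and $q=p_J\Lambda/\lambda$. Comparison with $I=\{1,\dots,m\}$ shows that

$$\lambda\asymp L,\qquad q\asymp p,\qquad q\lambda_I\le p_I\Lambda\ \text{ for every }I.\tag{9}$$

Let $K_0(x)=e^{-|x|^2/2}$ and $s_i=\sum_jK_0((U_j-U_i)/h)$. Then $\hat f(U_i)=s_i/\chi$, where $\chi=(2\pi)^{m/2}nh^m$. Call observation $i$ *crowded* if $s_i>\sigma:=pL^{-2/\alpha}$. With $\kappa=(\alpha n\chi^\alpha)^{-1}$, define

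$$V(a)=\kappa\sum_{i\text{ crowded}}s_i^\alpha,\qquad v(x)=\kappa q^{1+\alpha}(1+x/\Lambda)^{1+\alpha}.$$

For fixed $x>y$, we have

$$v(x)\asymp G,\qquad c(x-y)\Gamma\le v(x)-v(y)\le C(x-y)\Gamma,\tag{10}$$

with constants independent of $x$ and $y$.

**Lemma 4.** $\sup_{a\in\mathcal A}|\widehat{\mathcal R}(a)-\mathcal R(a)-V(a)|=o_P(1+\Gamma)$.

**Proof.** Fix $T\ge\max(M,t_0)$. By Lemma 1, the index capped at $T$ converges uniformly to $\mathcal R$. We bound the effect of removing the cap.

Put $\tau=\sigma/\chi$, so that $\log\tau\ge cL$. The term $\alpha^{-1}P_n\hat f^\alpha$ exceeds its capped version by $V$ plus a remainder. By (4) and (5), the absolute value of the remainder is at most

$$C(\varepsilon\tau^\alpha+1/T)+CT^\alpha P_n\{\hat f>\tau\}\le CG/L^2+C/T+o(1).$$

Let $Z=\max_kP_n[\hat f_k^{m\alpha}\mathbf 1\{\hat f_k>T\}]$. Removing the cap changes $P_n\hat f_\times^\alpha$ by at most $mZ$. By Jensen's inequality, it changes $\prod_kP_n\hat f_k^\alpha$ by at most $C(Z^{1/m}+Z)$. Finally, (6) and (B1) give $Z\le o(1+\Gamma)+C/T$. Let $T\to\infty$ after $n\to\infty$. □

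The next two lemmas determine the largest value of $V$ to relative accuracy $O(1/L)$. For nonrandom $a_0\in\mathcal S$, let $\widehat{\mathcal S}(a_0,\delta)$ consist of the $a\in\widehat{\mathcal S}$ with $\max_k|a^{(k)}-a_0^{(k)}|\le\delta$.

**Lemma 5.** *There is a constant $C_*$, independent of $a_0$ and $\delta$, such that for each fixed $\delta\in(0,3]$, with probability tending to one,*

$$V(a)\le v(C_*+\log\delta)\quad\text{for all }a\in\widehat{\mathcal S}(a_0,\delta).$$

**Proof.** We use the averaging device of PAC-Bayesian analysis [6]. A related entropy bound for projections appears in [16].

*Step 1: locating the crowded observations.* Put $\rho=h\sqrt{2\log n}$. Observations farther than $\rho$ from $U_i$ contribute at most $1$ to $s_i$. Thus the $\rho$-ball about a crowded observation contains at least $\sigma/2$ observations. At least $c\sigma L^{-m/2}$ of these lie in one cube of side $h$, and each of those has $\hat f\ge c\sigma L^{-m/2}/\chi$.

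By (4), at most $Cp$ observations have so large a value of $\hat f$. Hence there are at most $N_0=\lceil CL^{m/2+2/\alpha}\rceil$ disjoint such balls. All crowded observations therefore lie in $N_0$ balls of radius $2\rho$ centred at observations.

Round these centres to the lattice $n^{-2}\mathbb Z^m\cap[-n,n]^m$. Let $u_0$ be the rounding of an observation attaining $s_{\max}=\max_is_i$. Then

$$\sum_iK_0((U_i-u_0)/h)\ge s_{\max}-1.$$

From now on, retain only the coordinates in $J$. This can only increase the left side. Let $\Omega\subset\mathbb R^{|J|}$ be the union of the balls of radius $3\rho$ about the rounded centres, and set

$$\varphi(u)=\frac\lambda{1+\alpha}\big[\mathbf 1_\Omega(u)+\alpha K_0((u-u_0)/h)\big].$$

As $a$ and the data vary, $\varphi$ ranges over a nonrandom family with at most $n^{4m(N_0+1)}=e^{o(p)}$ members.

*Step 2: an exponential bound.* Fix a member $\varphi$. On $\{|u-u_0|\le h\}$ we have $\varphi\le\lambda-c\lambda|u-u_0|^2/h^2$. This region therefore contributes at most $Ce^\lambda w^{|J|}$ to $\int(e^\varphi-1)$.

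Elsewhere $\varphi\le(1-c)\lambda$, so $e^\varphi-1\le\varphi e^{(1-c)\lambda}$. Since $\int\varphi\le w^{|J|}L^C$ and $\lambda\asymp L$, this region contributes $o(e^\lambda w^{|J|})$. Now $e^\lambda w^{|J|}=\varepsilon$, so the density bound in (B2) gives

$$E\exp\sum_i\varphi(U_i(a'))\le e^{Cp}\qquad(a'\in\mathcal A).$$

Let $D$ be the set of $(a'^{(k)})_{k\in J}$ with $\frac12\le|a'^{(k)}|\le2$ and $|a'^{(k)}-a_0^{(k)}|\le2\delta$. By Fubini's theorem, Markov's inequality and a union bound, with probability tending to one, every $\varphi$ satisfies

$$\int_D\exp\sum_i\varphi(U_i(a'))\,da'\le e^{Cp}\operatorname{vol}(D).$$

For $a\in\widehat{\mathcal S}(a_0,\delta)$, the product of the balls of radius $w$ about $a^{(k)}$, $k\in J$, lies in $D$. Let $E'$ denote the average over $a'$ in this product. Jensen's inequality gives

$$E'\sum_i\varphi(U_i(a'))\le Cp+p_J\log(2\delta/w).\tag{11}$$

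*Step 3: removing the average.* The displacement $\zeta_i=U_i(a')-U_i(a)$ has mean zero under $E'$, and

$$E'|\zeta_i|^2=\sum_{k\in J}\frac{w^2|X_i^{(k)}|^2}{p_k+2}\le\frac{Ch^2}L.$$

By Chebyshev's inequality, a crowded observation stays in $\Omega$ with probability at least $1-C/L$. By Jensen's inequality,

$$E'K_0((U_i(a')-u_0)/h)\ge(1-C/L)K_0((U_i(a)-u_0)/h).$$

Let $N$ be the number of crowded observations. Insert these bounds in (11), divide by $\lambda$, and use $p\le p_J/c_0$. We obtain

$$\frac{N+\alpha s_{\max}}{1+\alpha}\le q\Big(1+\frac{C_*+\log\delta}\Lambda\Big).$$

By the arithmetic–geometric mean inequality, $Ns_{\max}^\alpha$ is at most the $(1+\alpha)$th power of the left side. Since $V\le\kappa Ns_{\max}^\alpha$, the lemma follows. □

**Lemma 6.** *For each fixed $\delta\in(0,1/4]$ there is a constant $C_\delta$, independent of $a_0$, such that with probability tending to one some $a\in\widehat{\mathcal S}(a_0,3\delta)$ has $V(a)\ge v(-C_\delta)$.*

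**Proof.** We combine a second moment bound with concentration, an idea due to Frieze [10]. Second moment bounds for projections in the proportional regime are given in [16].

*Step 1: pairs of directions.* Let $D$ be the product of the closed balls of radius $\delta$ about the $a_0^{(k)}$. For $a\in D$, let $Q_a$ be the first most probable cube for $U(a)$ in a fixed enumeration of a grid of side $w$. Write $\pi_a$ for its probability and $N_a$ for its count. Chebyshev's inequality gives $\pi_a\ge cw^m$.

For $a,a'\in D$, put $\theta_k=\max\{w,\sin\angle(a^{(k)},a'^{(k)})\}$. Consider the event $\{U(a)\in Q_a,\ U(a')\in Q_{a'}\}$, with probability $\pi_{aa'}$. It confines the component of $X^{(k)}$ along $a^{(k)}$ to an interval of length $2w$. If $\theta_k>w$, it also confines the orthogonal component in the plane of $a^{(k)},a'^{(k)}$ to an interval of length $10w/\theta_k$. By (B2),

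$$\frac{\pi_{aa'}}{\pi_a\pi_{a'}}\le\frac C{\prod_k\theta_k}.\tag{12}$$

Write $E'$ for the average over independent uniform $a,a'\in D$. Given $a$, the set where the $k$th sine is at most $x$ lies in a cylinder of radius $2x$ and length $4$. Its probability is thus at most $(C/\delta)^{p_k}x^{p_k-1}$. Integrating, and using independence of the blocks, gives

$$E'\prod_k\theta_k^{-(p_k-2)}\le(C/\delta)^p.\tag{13}$$

*Step 2: the second moment.* Let $r=\lfloor q(1-B/L)\rfloor$, with $B$ chosen below, and define

$$Z=E'\Big[\binom{N_a}r\Big/\Big(\binom nr\pi_a^r\Big)\Big].$$

Then $EZ=1$. For independent uniform $r$-subsets $S,S'$ of $\{1,\dots,n\}$ and $y\ge0$,

$$Ey^{|S\cap S'|}\le E\sum_{I\subset S\cap S'}y^{|I|}\le(1+yr/n)^r.$$

Expanding $Z^2$ over pairs of subsets and using (12), we obtain

$$EZ^2\le E'\Big(1+C_2\varepsilon\Big/\prod_k\theta_k\Big)^r.$$

The region where $C_2\varepsilon/\prod\theta_k<L^{-2}$ contributes at most $e^{r/L^2}$. By (13), the remainder is at most $(C/\delta)^p\max F$, where

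$$F(\theta)=\Big(1+C_2\varepsilon\Big/\prod_k\theta_k\Big)^r\prod_k\theta_k^{p_k-2}$$

and the maximum is over $\theta\in[w,1]^m$ with $\prod\theta_k\le C_2\varepsilon L^2$. In the coordinates $\log\theta_k$, this region is a polytope and $\log F$ is convex. It suffices to examine two kinds of vertex.

* Suppose $\prod\theta_k=C_2\varepsilon L^2$. Then $F\le2^r(n^{-c_0/2})^{c_0p-2}$, so $(C/\delta)^pF\le1$.
* Otherwise $\theta_k=w$ on a nonempty set $I$, and $\theta_k=1$ elsewhere. By (9),
$$\log F\le Cp+r\max(\lambda_I,0)-p_I\Lambda+2m\Lambda\le Cp-Bc_0p+2m\Lambda.$$
Thus $(C/\delta)^pF\le1$ for a sufficiently large $B=B(\delta)$.

Consequently $EZ^2\le2e^{r/L^2}$, and the Cauchy–Schwarz inequality gives $P(Z>0)\ge\frac12e^{-r/L^2}$.

*Step 3: concentration.* Let $N^*$ be the largest number of observations that some $a\in D$ projects into a closed axis-parallel cube of side $w$. Step 2 gives $P(N^*\ge r)\ge\frac12e^{-r/L^2}$.

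The variable $N^*$ is the size of the largest subsample having a property inherited by its subsets. For any such variable [5, Chapters 3 and 6],

$$\operatorname{Var}N^*\le EN^*,\qquad P(N^*\ge EN^*+t)\le\exp\Big(-\frac{t^2}{2EN^*+2t/3}\Big).$$

If $t=r-EN^*>0$, comparison of the two probability bounds gives $t^2\le2r(r/L^2+\log2)\le4r^2/L^2$. In all cases, then, $EN^*\ge r(1-2/L)$. By Chebyshev's inequality, $N^*\ge r(1-3/L)$ with probability tending to one.

Rescale the blocks of a maximizing $a$ so that it belongs to $\widehat{\mathcal S}$. By (A2), with probability tending to one the scale factors are at most $2$ and the new point lies in $\widehat{\mathcal S}(a_0,3\delta)$. The $N^*$ observations now lie in a cube of side $2w$. Each of them has $s_i\ge(1-2m/L)N^*>\sigma$. Therefore

$$V\ge\kappa(N^*)^{1+\alpha}(1-2m/L)^\alpha\ge v(-C_\delta).\qquad\square$$

**Proof of Theorem 2.** Recall that $\mathcal R$ is nonnegative, bounded and equicontinuous. Lemmas 4 and 6, with $a_0=a^*$, give

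$$\sup_{\widehat{\mathcal S}}\widehat{\mathcal R}\ge\mathcal R^*-\eta(\delta)+v(-C_\delta)-o_P(1+\Gamma),\tag{14}$$

where $\eta(\delta)\to0$ as $\delta\to0$. Lemmas 4 and 5, with radius $3$, give

$$\widehat{\mathcal R}(a)\le\mathcal R(a)+v(C_*+\log3)+o_P(1+\Gamma)\quad\text{uniformly on }\widehat{\mathcal S}.\tag{15}$$

(i) Both values of $v$ are of order $G$, and $o_P(1+\Gamma)=o_P(G)$. Choosing $\delta$ small gives the two-sided bound when $\liminf G>0$. Together with Theorem 1 and passage to subsequences, this proves the equivalence.

(ii) If $\Gamma\to0$, then $v(C_*+\log3)-v(-C_\delta)\to0$ by (10). Evaluating (15) at $\hat a$ and using (14) gives $\mathcal R(\hat a)\ge\mathcal R^*-\eta(\delta)-o_P(1)$ for every $\delta$. Also $\mathcal R(\hat a)\le\mathcal R^*+o_P(1)$ by (A2). This proves (ii).

(iii) Suppose $\liminf\Gamma>0$. Apply Lemma 5 to the $2^m$ sign changes of $a_0$. On the event $\{\operatorname{dist}(\hat a,a_0)\le\delta\}$, this yields

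$$\widehat{\mathcal R}(\hat a)\le C+v(C_*+\log\delta)+o_P(\Gamma).$$

On the other hand, Lemmas 4 and 6 give $\widehat{\mathcal R}(\hat a)\ge v(-C_{1/4})-o_P(\Gamma)$. By (10), for small $\delta$ the two bounds together require

$$c\,\big(\log(1/\delta)-C_*-C_{1/4}\big)\,\Gamma\le C+o_P(\Gamma).$$

For a sufficiently small fixed $\delta$, this has probability tending to zero.

Finally, suppose $a^*$ is well separated. If $\Gamma\to0$, then (ii) gives consistency. Otherwise (iii) applies along a subsequence with $a_0=a^*$. The condition $\Gamma\to0$ is the stated condition on $p$. □
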